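# On Borel complexity and PAC₂-learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi found a PAC₂-learnable class of unions of concentric rings with infinite VC₂-dimension. We ask how complicated the sets of radii may be. For every family $P$ of functions on $\mathbb R^2$ definable in an o-minimal expansion of the real field, the sets $p^{-1}(S)$ with $p\in P$ and $S\in\mathbf\Delta^0_2$ form a PAC₂-learnable class, if the learner may output sets outside the class. For radial sets it can stay inside the class. No higher level of the Borel hierarchy works in general: there is a countable union of concentric circles whose translates are not learnable.

## 1 Introduction and Preliminaries

A definable family of sets in an o-minimal structure has finite VC-dimension, and so it is PAC-learnable. Arbitrary unions of level sets of a definable function usually lose this property. PAC₂-learning, introduced in [1] and [2], gives the learner more information, namely the target on the two axis-parallel lines through each sample point. Chernikov and Towsner [3] showed that classes of finite VC₂-dimension are learnable from such data. See also [4] for a related model.

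Takeuchi [5] showed that finite VC₂-dimension is not necessary. His example consists of the sets
$$\{z\in\mathbb R^2 \mid r_{2n}\le |z-a|<r_{2n+1}\text{ for some }n\in\omega\},$$
where the center $a$ and the increasing sequence $(r_n)$ are unknown. His learner finds the center from the intervals which the rings cut on a line. He then changed the definition of learnability to exclude such examples.

In this note we keep the original data and ask what makes the example work. Does it need circles, and does it need the radii to form a sequence of intervals? It needs neither. The circles can be replaced by the level sets of any o-minimal family of functions, and the radii by any set which is both $F_\sigma$ and $G_\delta$, provided that we allow outputs outside the class. However, countable sets of radii can already make learning impossible.

Recovering a function $g\circ p$ with both $g$ and $p$ unknown is known as the single index problem. There $p$ is usually linear, $g$ is smooth or monotone, and the data are point values (see for example [6]). Here $g$ is the indicator function of a possibly very irregular set, and the bounds do not depend on it.

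We identify a set with its indicator function. All measures are Borel probability measures.

**Definition 1.** Let $\mathcal C$ be a class of Borel subsets of $\mathbb R^2$.

1. $D(z)$ is the union of the horizontal and vertical lines through $z\in\mathbb R^2$. For $\bar z=(z_1,\dots,z_n)$, put $D(\bar z)=\bigcup_i D(z_i)$.
2. A *learning function* $F$ assigns a Borel set to each pair $(\bar z,f|D(\bar z))$ with $f\in\mathcal C$. It is *proper* if its values belong to $\mathcal C$.

**Definition 2.** $\mathcal C$ is *PAC₂-learnable* if it has a learning function $F$ with the following property. For all $\epsilon,\delta>0$ there is $N$ such that
$$\mathrm{Prob}_{\bar z\sim\mu^n}\big(\mu(F(\bar z,f|D(\bar z))\,\Delta\, f)>\epsilon\big)\le\delta \tag{1}$$
for all $n\ge N$, all product measures $\mu=\mu_1\times\mu_2$ and all $f\in\mathcal C$.

As in [3], the learner receives the sample as a sequence. Definition 3 of [5] also requires $F$ to be proper, and we say so explicitly when we obtain this. We do not assume that $F$ is measurable. If the event in (1) is not measurable, Prob means the iterated upper integral, with the last sample point integrated first. This convention plays no role for countably supported measures, or in Theorem 5 and Proposition 8.

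**Definition 3.**

1. A *definable family* is a set $P=\{p_c\}$ of functions $\mathbb R^2\to\mathbb R$ such that $(c,z)\mapsto p_c(z)$ is definable in an o-minimal expansion of the real field. Continuity is not assumed.
2. For a class $\Gamma$ of subsets of $\mathbb R$, put $\mathcal C(P,\Gamma)=\{p^{-1}(S)\mid p\in P,\ S\in\Gamma\}$. We write $\mathbf\Delta^0_2$ for the class of sets which are both $F_\sigma$ and $G_\delta$.
3. Put $J(p,q)=\partial_1p\,\partial_2q-\partial_2p\,\partial_1q$. On nonconstant polynomials, $J(p,q)\equiv0$ is an equivalence relation. We call its classes *foliations*.

A polynomial depending on both variables is injective on a generic $m\times m$ box. So if $P$ contains such a polynomial, finite sets $S$ already give infinite VC₂-dimension, and the result of [3] does not apply. Our main results are the following.

**Theorem 4.** *Let $P$ be a definable family. There are a constant $K$ and a learning function $F$ for $\mathcal C(P,\mathrm{Borel})$, not necessarily proper, with the following property. Let $\mu$ be a product measure and $f=p^{-1}(S)$, with $p\in P$ and $S$ Borel. Suppose that either*

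*(a) $S\in\mathbf\Delta^0_2$, or*

*(b) $\mu$ is absolutely continuous with respect to Lebesgue measure.*

*Then (1) holds for all $\epsilon,\delta\in(0,1/2)$ and $n\ge \frac K\epsilon\log\frac1{\epsilon\delta}$. In particular, $\mathcal C(P,\mathbf\Delta^0_2)$ is PAC₂-learnable.*

**Theorem 5.** *Let $P$ be a semialgebraic set of polynomials in $x,y$ of bounded degree which meets infinitely many foliations. Then there is a countable set $S\subset\mathbb R$ such that $\{p^{-1}(S)\mid p\in P\}$ is not PAC₂-learnable.*

We use the following standard facts.

**Fact 6** (see [7]). In an o-minimal expansion of the real field the following hold.

1. Definable sets are Borel and have nowhere dense boundary. A definable function on $\mathbb R^2$ is $C^2$ on a dense open definable set.
2. In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.
3. For every definable family of sets there is $C$ such that the family cuts out at most $m^C$ subsets from any $2m$ points, for all $m\ge2$.

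**Fact 7** (Vapnik–Chervonenkis, see [8, Theorem 5.1]). Let $\mathcal E$ be a family of subsets of $\mathbb R^k$ parametrized by a Borel relation, which cuts out at most $M$ subsets from any $2m$ points. Let $\nu$ be the empirical measure of $m$ independent points with law $\mu$, and let $\delta<1/2$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies
$$\mu(E)\le2\nu(E)+\gamma,\qquad \nu(E)\le2\mu(E)+\gamma,$$
where $\gamma=C_0\log(M/\delta)/m$ and $C_0$ is an absolute constant.

## 2 The learning functions

We first treat circles, where a direct argument gives a proper learner. Let $P_{\rm circles}=\{z\mapsto|z-a|^2\mid a\in\mathbb R^2\}$. The class of [5] is contained in $\mathcal C(P_{\rm circles},\mathbf\Delta^0_2)$, as are all open or closed radial sets.

**Proposition 8.** *Every subclass of $\mathcal C(P_{\rm circles},\mathbf\Delta^0_2)$ is properly PAC₂-learnable. It is enough to output any member which agrees with the data.*

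*Proof.* Call a component of the complement of the sampled horizontal lines, or of the sampled vertical lines, a *strip*. By Fact 7, with probability at least $1-\delta$ every strip has measure $O(\log(n/\delta)/n)$. So it suffices to show that if $f$ and $g$ agree on $D(\bar z)$, then three strips cover $f\Delta g$. This is clear unless there are at least three distinct lines in each direction.

If $f$ and $g$ have the same center, they agree on every circle about it which meets a sampled line. The remaining circles lie in one strip.

Suppose that the centers are different, say in the first coordinate. On each sampled horizontal line, the common restriction of $f$ and $g$ is symmetric about two different points. Hence it has period $T$, where $T>0$ is twice their distance.

Write $f=\{z\mid |z-a|^2\in S\}$. Let $h$ be the least distance from $a$ to a sampled horizontal line. Since there are three such lines, one is at a distance $h'>h$. Put
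$$\varphi(t)=S(t^2+h^2),\qquad \rho(t)=\sqrt{t^2+h'^2-h^2}.$$
Both $\varphi$ and $\varphi\circ\rho$ have period $T$.

**Claim A.** $\varphi$ is constant.

For $s=\rho(t)$ with $t\ge0$, put $\lambda(s)=\rho(t)+T-\rho(t+T)$. Then $\varphi(s-\lambda(s))=\varphi(s)$. The function $\lambda$ is continuous, positive, and tends to $0$ at infinity.

Given $\kappa>0$, take $N$ with $\lambda<\kappa$ on $[N,\infty)$. Move any given $s$ above $N+T$ by a multiple of $T$, and iterate $s\mapsto s-\lambda(s)$ until it falls below $N$. The orbit passes within $\kappa$ of every point of $[N,N+T]$. By periodicity, each nonempty level set of $\varphi$ is dense. Both level sets are $G_\delta$, so one is empty by the Baire category theorem. (End of Proof of Claim A)

Thus $f$ is constant outside the open disk of radius $h$ about $a$, which lies in one horizontal strip. The same holds for $g$ with its own disk. The two constants agree, because a sampled horizontal line misses both disks. □

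Next we study a general definable family $P$. We will not try to identify $p$. Instead we show that a hypothesis with the wrong level curves is useful too: if it fits the data, then the target must take equal values at certain pairs of points. The argument moves alternately along the level curves of two functions, an old device in the study of ridge functions (see [9]).

**Definition 9.** Let $p,q\in P$ and $J=J(p,q)$.

1. $s_p(z)$ is the pair of signs of $\partial_1p(z)$ and $\partial_2p(z)$ if $p$ is $C^2$ near $z$, and a special symbol otherwise. Signs take values in $\{-,0,+\}$.
2. $U$ is the set of points near which $p,q$ are $C^2$ and each of $\partial_1p,\partial_2p,\partial_1q,\partial_2q,J$ has constant sign.
3. $\Omega$ is the subset of $U$ where $\partial_1p\,\partial_1q>0$, $\partial_2p\,\partial_2q>0$ and $J\ne0$.
4. We write $a\to b$ if some closed, nondegenerate, axis-parallel rectangle in $\Omega$ has adjacent sides $[a,b]$ and $[a,b']$ with $p(b)=p(b')$. We write $a\leftrightarrow b$ if $a\to b$ and $b\to a$.

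These objects are definable uniformly in $p,q$. The set $U$ is open and dense by Fact 6, and the five signs are constant on each connected subset of $U$. In the next two lemmas, $f=p^{-1}(S)$ and $g=q^{-1}(S')$ with $S,S'$ Borel.

**Lemma 10.** *Suppose that $a\to b$ and $f=g$ on $D(a)$. Let $I$ be the closed interval between $p(a)$ and $p(b)$. There is a $C^2$ map $\psi:I\to I$ with $\psi'>0$ such that*

1. *$S(\psi(u))=S(u)$ for all $u\in I$;*
2. *$\psi$ fixes $p(a)$, $\psi'(p(a))<1$, and every $\psi$-orbit converges to $p(a)$.*

*Proof.* Let $R$ be a rectangle witnessing $a\to b$. By reflecting the axes, assume that $a$ is its lower left corner. Since $p(b)=p(b')$, the two partial derivatives of $p$ have the same sign. Replacing $p,q,S,S'$ by their negatives if necessary, assume that all four partial derivatives are positive on $R$.

Now $p$ maps both the bottom side and the left side diffeomorphically onto $I$. Let $\alpha$ and $\beta$ be the inverse maps. For $u\in I$ with $u>p(a)$, the set $\{p=u\}\cap R$ is the graph of a $C^2$ function of $x$, joining $\beta(u)$ to $\alpha(u)$. The derivative of $q$ along it is $-J/\partial_2p$, which has a fixed nonzero sign. So, exchanging the names $\alpha,\beta$ if necessary,
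$$q(\alpha(u))<q(\beta(u))\qquad\text{for all }u\in I\setminus\{p(a)\}.$$

Put $\psi=(q\circ\beta)^{-1}\circ(q\circ\alpha)$. It is defined on all of $I$, fixes $p(a)$, and satisfies $\psi(u)<u$ elsewhere. Hence every orbit converges to $p(a)$, and $\psi'(p(a))\le1$. This derivative is a quotient of the numbers $\partial_1q/\partial_1p$ and $\partial_2q/\partial_2p$ at $a$, which differ since $J(a)\ne0$. This proves 2.

Both sides lie in $D(a)$, so
$$S(u)=f(\alpha(u))=g(\alpha(u))=g(\beta(\psi(u)))=f(\beta(\psi(u)))=S(\psi(u)).\qquad\square$$

Call $u$ a *Lebesgue point* of $S$ if the Lebesgue density of $S$ at $u$ equals $S(u)$.

**Lemma 11.** *Suppose that $a\leftrightarrow b$ and $f=g$ on $D(a)\cup D(b)$. If $S\in\mathbf\Delta^0_2$, or if both $p(a)$ and $p(b)$ are Lebesgue points of $S$, then $f(a)=f(b)$.*

*Proof.* Lemma 10 gives two maps $\psi_a,\psi_b$ of the same interval $I$, attracting it to $p(a)$ and $p(b)$ respectively.

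Suppose first that $S\in\mathbf\Delta^0_2$. Let $O_a,O_b$ be the orbits of $p(a),p(b)$ under the monoid generated by the two maps. The closure of $O_a$ is invariant and contains $p(b)$, so it contains $O_b$. By symmetry, the two orbits have the same closure $Z$. If $f(a)\ne f(b)$, then $Z\cap S$ and $Z\setminus S$ each contain one of the orbits. They are then disjoint dense $G_\delta$ subsets of the compact set $Z$, which is impossible.

Now suppose that $p(a),p(b)$ are Lebesgue points. We use the standard bounded distortion argument. The lengths $|\psi_a^j(I)|$ decrease exponentially and $\log\psi_a'$ is Lipschitz. By the chain rule, the ratios $(\psi_a^j)'(u)/(\psi_a^j)'(u')$ are bounded uniformly in $j,u,u'$.

Let $N=\{u\in I\mid S(u)\ne f(a)\}$. Since $\psi_a(N)\subset N$, there is $c>0$ with
$$\frac{|N\cap\psi_a^j(I)|}{|\psi_a^j(I)|}\ge c\,|N|\qquad\text{for all }j.$$
The left side tends to $0$, because the intervals $\psi_a^j(I)$ shrink to their endpoint $p(a)$. Thus $S(u)=f(a)$ for almost all $u\in I$. The same holds for $f(b)$, so $f(a)=f(b)$. □

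We now show that this relation is available at enough points. A *grid* is a set $G=D(\bar z)$ with $\bar z$ finite and nonempty. Its *gaps* are the open intervals, bounded or not, into which its lines divide the two axes. Its *hull* is the least closed axis-parallel rectangle containing $\bar z$.

**Definition 12.** Fix a grid $G$ and $p,q\in P$. For $z=(x,y)$ in the hull, let $x^-\le x\le x^+$ and $y^-\le y\le y^+$ be the nearest coordinates of grid lines on each side. Put
$$Q(z)=[x^-,x^+]\times[y^-,y^+],\qquad \pi_1z=(x^-,y),\qquad \pi_2z=(x,y^-).$$
Define $r_{p,q}(z)$ by the first of the following rules which applies.

1. $r_{p,q}(z)=1$ if $p(\pi_1z)=p(z)$ or $z\leftrightarrow\pi_1z$.
2. $r_{p,q}(z)=2$ if $p(\pi_2z)=p(z)$ or $z\leftrightarrow\pi_2z$.
3. $r_{p,q}(z)=0$ if some $w$ on the boundary of $Q(z)$ satisfies $p(w)=p(z)$ and $q(w)=q(z)$.

If none applies, or if $z$ is outside the hull, put $r_{p,q}(z)=*$.

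The next proof uses the familiar fact that a definable set cuts few cells of a grid (compare [10]).

**Lemma 13.** *There is $C_1$, depending only on $P$, such that the following holds. If $\mu$ is a product measure and every gap has marginal measure at most $\eta$, then for all $p,q\in P$,*
$$\mu(\{z\mid r_{p,q}(z)=*,\ s_p(z)=s_q(z)\})\le C_1\eta .$$

*Proof.* The complement of the hull has measure at most $4\eta$. At a point of $G$ in the hull, some $\pi_iz$ equals $z$, so $r_{p,q}(z)\ne *$. Hence we consider only points $z=(x,y)$ with both coordinates in bounded gaps.

Say that a set *cuts* an interval if both it and its complement meet the interval. A subset of $\mathbb R$ with $M$ boundary points cuts the closures of at most $2M$ gaps. For fixed $y$, consider the sets
$$\{t\mid (t,y)\in U\},\qquad\{t\mid(t,y)\to(t,y^-)\},\qquad\{t\mid(t,y^-)\to(t,y)\}. \tag{2}$$
For fixed $x$, put $H_t=[x^-,x^+]\times\{t\}$ and consider
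$$\begin{gathered}\{t\mid H_t\subset U\},\qquad\{t\mid H_t\cap U=\emptyset\},\\ \{t\mid(x,t)\to(x^-,t)\},\qquad\{t\mid(x^-,t)\to(x,t)\}.\end{gathered} \tag{3}$$
By Fact 6(2) and Fubini's theorem, outside a set of measure $O(\eta)$ no set in (2) cuts $[x^-,x^+]$ and no set in (3) cuts $[y^-,y^+]$. Take such a $z$ with $s_p(z)=s_q(z)$. We show that $r_{p,q}(z)\ne*$.

By the first set in (2), $H_y$ is contained in $U$ or disjoint from it. By the first two sets in (3), the same is true of $Q(z)$. Since $U$ is dense, $Q(z)\subset U$. So all five signs are constant on $Q(z)$.

If some $\partial_ip$ vanishes on $Q(z)$, then $p(\pi_iz)=p(z)$ and we are done. Suppose that neither vanishes. If $J=0$, the level curve of $p$ through $z$ reaches the boundary of $Q(z)$ and $q$ is constant along it. Then the condition of rule 3 holds.

In the remaining case $Q(z)\subset\Omega$. Consider the rectangle with opposite corners $z$ and $(x^-,y^-)$. On it, $p$ attains its minimum and maximum at opposite corners $a$ and $d$. Name the other corners so that
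$$p(a)<p(b)\le p(c)<p(d).$$
The value $p(b)$ is taken on $[a,c]$, so $a\to b$. The value $p(c)$ is taken on $[d,b]$, so $d\to c$.

The sides $[a,b]$ and $[c,d]$ are opposite. By the last two sets in (2) or (3), the translation $a\mapsto c$, $b\mapsto d$ preserves the truth of $\to$ in each direction. Hence $a\leftrightarrow b$ and $c\leftrightarrow d$. One of these two sides joins $z$ to some $\pi_iz$, so $r_{p,q}(z)\neq *$. □

*Proof of Theorem 4.* We first define $F$. Let $m=\lfloor n/3\rfloor\geq 2$, and take three consecutive blocks $\bar z^1,\bar z^2,\bar z^3$ of $m$ sample points each.

1. Put $G=D(\bar z^1)$.
2. Consider all pairs $(q,S')$, with $q\in P$ and $S'$ Borel, such that $q^{-1}(S')$ agrees with the data on $G\cup D(\bar z^2)$. For each sign pattern $(s_q(z))_{z\in\bar z^2}$ occurring among them, choose one pair by a fixed well-ordering. Let $\mathcal L$ be the list of the resulting sets $q^{-1}(S')$.
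3. For $g\in\mathcal L$ and $r=r_{p',q'}$, where $p',q'\in P$ are arbitrary, put
$$h_{g,r}(z)=\begin{cases}g(z)&\text{if }r(z)=0,\\ f(\pi_iz)&\text{if }r(z)=i\in\{1,2\},\\ 0&\text{if }r(z)=*.\end{cases}$$
This Borel set is determined by the data, since $\pi_iz\in G$. Output one of these sets with the fewest errors on the points of $\bar z^3$.

Now fix $\mu$ and $f=p^{-1}(S)$ satisfying (a) or (b). For $q\in P$, put
$$E_q=\{z\mid s_p(z)\ne s_q(z)\}\ \cup\bigcup_{i=1,2}\{z\mid r_{p,q}(z)=i,\ f(z)\ne f(\pi_iz)\}.$$

On the hull, $r_{p',q'}(z)$ is a fixed definable function of the parameters of $p',q'$ and of $(x,y,x^\pm,y^\pm)$. So by Fact 6(3) there is $C$, depending only on $P$, such that $|\mathcal L|\le m^C$ and each of the families $\{E_q\}$ and $\{h_{g,r}\Delta f\}$ cuts out at most $m^C$ subsets from any $2m$ points. The first family depends on the sample only through $\bar z^1$, and the second only through $\bar z^1,\bar z^2$.

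Put $\eta=C_2\log(m/\delta)/m$, where $C_2$ is large depending on $P$. Apply Fact 7 to the three blocks in turn. Except with probability $\delta$, the following hold.

(i) Every gap of $G$ has marginal measure at most $\eta$.

(ii) Every $E_q$ which misses $\bar z^2$ has measure at most $\eta$.

(iii) Both inequalities of Fact 7 hold with $\gamma=\eta$ for all the sets $h_{g,r}\Delta f$, where $\nu$ is the empirical measure of $\bar z^3$.

In case (b) we exclude one more event, of probability zero. Consider the points $a$ near which $p$ is $C^2$ with nonzero gradient, and for which $p(a)$ is not a Lebesgue point of $S$. They form a Lebesgue null set. Each point $(x_i,y_j)$ made from coordinates of sample points has law $\mu$, so almost surely none lies in this set.

The pair $(p,S)$ is among those considered in step 2. Hence some chosen pair $(q,S')$ satisfies $s_q=s_p$ on $\bar z^2$. Put $g=q^{-1}(S')\in\mathcal L$ and $r=r_{p,q}$.

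**Claim A.** $\mu(h_{g,r}\Delta f)\le(C_1+1)\eta$.

Let $z\in\bar z^2$ and $r(z)=i\in\{1,2\}$. If $p(\pi_iz)=p(z)$, then $f(\pi_iz)=f(z)$. Otherwise $z\leftrightarrow\pi_iz$. We have $D(z)\cup D(\pi_iz)\subset G\cup D(\bar z^2)$, where $f=g$. In case (b), $p(z)$ and $p(\pi_iz)$ are Lebesgue points, since both $z$ and $\pi_iz$ lie in $\Omega$ and are made from sample coordinates. So Lemma 11 again gives $f(\pi_iz)=f(z)$. Therefore $E_q$ misses $\bar z^2$, and $\mu(E_q)\le\eta$ by (ii).

At any point $z$ with $r(z)=0$, the point $w$ of rule 3 lies in $G$, so $f(z)=f(w)=g(w)=g(z)$. Thus
$$h_{g,r}\Delta f\subset E_q\cup\{z\mid r(z)=*,\ s_p(z)=s_q(z)\}.$$
The claim follows from (i) and Lemma 13. (End of Proof of Claim A)

By (iii), the output has empirical error at most $(2C_1+3)\eta$, and hence true error at most $(4C_1+7)\eta$. This is at most $\epsilon$ when $n\ge\frac K\epsilon\log\frac1{\epsilon\delta}$ and $K$ is large enough. □

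**Remark 14.** For general definable families, the dependence on $\epsilon$ is optimal up to the logarithm. Let $p(0,y)=y$, and $p(x,y)=0$ for $x\ne0$. For small $\epsilon$, let $\mu_1$ have mass $4\epsilon$ at $0$ and the rest at $1$. Let $\mu_2$ be uniform on $\{1,\dots,m\}$, and let $S$ be a uniformly random subset of this set. If $n\le1/(8\epsilon)$, the line $x=0$ is not sampled with probability at least $1/2$. In that case the error exceeds $\epsilon$ with probability tending to $1$ as $m\to\infty$.

In higher dimensions all Borel sets $S$ can be allowed. PAC$_k$-learnability in $\mathbb R^k$ is defined as above, with $D(z)$ the union of the $k$ axis-parallel hyperplanes through $z$.

**Proposition 15.** *Let $k\ge3$, and let $P$ be a definable family of functions $\mathbb R^k\to\mathbb R$. Then $\mathcal C(P,\mathrm{Borel})$ is PAC$_k$-learnable, not necessarily properly, with a sample bound of the same form as in Theorem 4.*

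*Proof.* Write points as $(x,y,v)$ with $v\in\mathbb R^{k-2}$. Apply Definitions 9 and 12 in each plane $v=\text{const}$, with $v$ as an extra parameter and the grid given by the first two coordinates of $\bar z^1$. Lemma 13 holds in each plane with the same constant, and hence in $\mathbb R^k$.

The proof of Theorem 4 applies once we replace its use of Lemma 11. Let $z\in\bar z^2$ and $z\leftrightarrow\pi_iz$. The whole plane through $z$ is contained in $D(z)$, so $S(p)=S'(q)$ on it. On $\Omega$, the pair $(p,q)$ is a system of local coordinates. Hence $f$ is locally constant on $\Omega$. The segment $[z,\pi_iz]$ lies in $\Omega$, so $f(z)=f(\pi_iz)$. □

## 3 The counter example

In this section we prove Theorem 5. We construct a shattered box for which the restriction of a concept to a line of the box reveals only the labels of the box points on that line. The set $S$ is defined by extending ring homomorphisms, in the spirit of Monsky's coloring of the plane by a valuation [11].

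Let $P$ be as in Theorem 5. Discard the polynomials which do not depend on both variables. This removes only constants and at most two foliations. By definable choice, the remaining foliations have an infinite semialgebraic set of representatives in $P$. This set contains an injective, analytic, semialgebraic arc $t\mapsto p_t$, $t\in(0,1)$. Thus each $p_t$ depends on both variables, and $J(p_s,p_t)\not\equiv0$ for $s\ne t$.

Let $k\subset\mathbb R$ be a countable field over which the arc is defined. Choose real numbers
$$x_i,\ y_j\quad(i,j\in\omega),\qquad s_0,\ s_1\in(0,1),\qquad t_\sigma\in(0,1)\quad(\sigma\subset\omega^2\text{ finite}),$$
which are together algebraically independent over $k$. For $e=(i,j)$, put $z_e=(x_i,y_j)$. We use the following principle.

($\dagger$) If an analytic function on a product of open intervals is semialgebraic over $k$, and vanishes at a point whose coordinates are algebraically independent over $k$, then it vanishes identically.

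Indeed, by quantifier elimination its zero set contains a neighborhood of that point.

By a *line* we now mean one of $x=x_i$ or $y=y_j$, parametrized as $\ell(w)=(x_i,w)$ or $\ell(w)=(w,y_j)$. By ($\dagger$), for a fixed line $\ell$, the polynomials $p_t\circ\ell$ with $t=s_0,s_1,t_\sigma$ all have the same positive degree.

Let $A\subset\mathbb R$ be the $k$-algebra generated by the $x_i$, the $y_j$, the coefficients of all $p_{t_\sigma}$, and the inverses of the leading coefficients of all $p_{t_\sigma}\circ\ell$. Let $B$ be the integral closure of $A$ in $\mathbb R$. It is countable.

For each $e\in\omega^2$ there is a $k$-algebra homomorphism $\theta_e:A\to\mathbb R$ which fixes all $x_i,y_j$, and sends the coefficients of $p_{t_\sigma}$ to those of $p_{s_{\sigma(e)}}$. Here $\sigma(e)\in\{0,1\}$ indicates whether $e\in\sigma$. To see this, note that by ($\dagger$) every polynomial relation among the $x_i$, the $y_j$ and the coefficients survives any substitution for the $t_\sigma$ in $(0,1)$. The leading coefficients have nonzero images, so the map extends to their inverses. Since $B$ is integral over $A$ and $\mathbb C$ is algebraically closed, we can fix an extension $\theta_e:B\to\mathbb C$.

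**Definition 16.** Let $e=(i,j)$. Algebraic closures are taken in $\mathbb C$.

1. $F_e$ is the algebraic closure of the field generated by $k$, $s_0$, $s_1$, the $x_{i'}$ with $i'\ne i$, and the $y_{j'}$ with $j'\ne j$.
2. $L_e$ is the algebraic closure of $F_e(p_{s_1}(z_e))$.
3. $S_e=\{u\in B\mid\theta_e(u)\in L_e\setminus F_e\}$.

Put $S=\bigcup_e S_e$ and $f_\sigma=p_{t_\sigma}^{-1}(S)$.

The set $S$ is countable. The coefficients of $p_{s_0}$ and $p_{s_1}$ belong to $F_e$, and $x_i,y_j$ are algebraically independent over $F_e$. So $L_e$ has transcendence degree one over $F_e$.

**Lemma 17.**

1. *For each line $\ell$, the restriction $f_\sigma|\ell$ depends only on $\{e\in\sigma\mid z_e\in\ell\}$.*
2. *$z_e\in f_\sigma$ if and only if $e\in\sigma$.*

*Proof.* The polynomial $p_{t_\sigma}\circ\ell$ is nonconstant, has coefficients in $A$, and has an invertible leading coefficient. Hence its value at $w\in\mathbb R$ belongs to $B$ if and only if $w\in B$. In particular, for $w\notin B$, the point $\ell(w)$ belongs to no $f_\sigma$. For $w\in B$, we have
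$$\theta_e\big(p_{t_\sigma}(\ell(w))\big)=(p_{s_{\sigma(e)}}\circ\ell)(\theta_e(w)). \tag{4}$$

**Claim A.** If $z_e\notin\ell$ and $w\in B$, then $p_{t_\sigma}(\ell(w))\in S_e$ if and only if $\theta_e(w)\in L_e\setminus F_e$.

In this case $p_{s_{\sigma(e)}}\circ\ell$ is a nonconstant polynomial over $F_e$. Its value belongs to a given algebraically closed field containing $F_e$ exactly when its argument does. Apply this to $F_e$ and $L_e$ in (4). (End of Proof of Claim A)

So the condition $p_{t_\sigma}(\ell(w))\in S_e$ does not depend on $\sigma$ if $z_e\notin\ell$. If $z_e\in\ell$, it depends only on $\sigma(e)$, by (4). This proves 1.

For 2, fix $e=(i,j)$. We first show that $p_{t_\sigma}(z_{e'})\notin S_e$ for every $e'=(i',j')\ne e$. By symmetry, assume that $i'\ne i$. By Claim A for the line $x=x_{i'}$, we must check that $y_{j'}\notin L_e\setminus F_e$. If $j'\ne j$, then $y_{j'}\in F_e$. If $j'=j$ and $y_j\in L_e$, then $x_i\in L_e$ too, because $p_{s_1}(\cdot,y_j)$ is a nonconstant polynomial over $L_e$ whose value at $x_i$ lies in $L_e$. This contradicts the transcendence degree of $L_e$.

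It remains to show that $p_{t_\sigma}(z_e)\in S_e$ if and only if $e\in\sigma$. Its image under $\theta_e$ is $p_{s_{\sigma(e)}}(z_e)$. If $\sigma(e)=1$, this belongs to $L_e\setminus F_e$. On the other hand, $J(p_{s_0},p_{s_1})\not\equiv0$, so the two polynomials are algebraically independent by the Jacobian criterion. Hence $p_{s_0}(z_e)$ and $p_{s_1}(z_e)$ are algebraically independent over $F_e$, and $p_{s_0}(z_e)\notin L_e$. □

*Proof of Theorem 5.* Let $F$ be any learning function and $n\ge1$. Put $m=10n$, and let $\mu$ be the uniform measure on $\{x_i\mid i<m\}\times\{y_j\mid j<m\}$. Choose $\sigma\subset\{0,\dots,m-1\}^2$ uniformly at random, and take $f_\sigma$ as the target.

Fix a sample $\bar z$ from the box. By Lemma 17(1), the data depend only on the bits $\sigma(e)$ with $z_e\in D(\bar z)$. At least $(m-n)^2$ points of the box are outside $D(\bar z)$. By Lemma 17(2), their labels are fair bits independent of the data.

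Therefore the expected error is at least $\frac12(0.9)^2>0.4$, and this remains true for some fixed $\sigma$. Since the error is at most $1$, it exceeds $1/4$ with probability greater than $1/5$. Thus (1) fails for $\epsilon=1/4$, $\delta=1/5$ and every $n$. □

For example, let $p_t=(x-t)^2+y^2$. Then $J(p_s,p_t)=4(t-s)y$, so Theorem 5 gives a countable union of concentric circles whose horizontal translates are not PAC₂-learnable. It applies equally to the linear family $x+ty$.

For polynomial families we obtain a complete classification by Borel level.

**Corollary 18.** *Let $P$ be a semialgebraic set of polynomials in $x,y$ of bounded degree. Let $\Gamma$ be one of $\mathbf\Sigma^0_\alpha,\mathbf\Pi^0_\alpha,\mathbf\Delta^0_\alpha$ $(1\le\alpha<\omega_1)$, or the class of all Borel sets. Then $\mathcal C(P,\Gamma)$ is PAC₂-learnable, not necessarily properly, if and only if $\Gamma\subset\mathbf\Delta^0_2$ or $P$ meets only finitely many foliations.*

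*Proof.* If $\Gamma\not\subset\mathbf\Delta^0_2$, then $\Gamma$ contains all countable sets or all their complements. Complementing every concept does not affect learnability, so Theorem 5 gives the "only if" direction.

If $\Gamma\subset\mathbf\Delta^0_2$, apply Theorem 4. Finally, suppose that $P$ meets finitely many foliations, and regard the constants as one more foliation. In step 2 of the proof of Theorem 4, choose one pair for each combination of a sign pattern and a foliation. This multiplies the bound on $|\mathcal L|$ by a constant. We may now take $q$ with $J(p,q)\equiv0$. Then $\Omega$ is empty, so Lemma 11 is never used, and the proof works for every Borel set $S$. □

Our general learner combines pieces of a hypothesis with values copied from the sampled lines. Proposition 8 shows that this is unnecessary for circles. We do not know whether it is necessary for other polynomials.

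**Problem 19.** Let $P_d$ be the set of all polynomials in $x,y$ of degree at most $d$. Is $\mathcal C(P_d,\mathbf\Delta^0_2)$ properly PAC₂-learnable for every $d$?
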